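\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,float}
\usepackage[colorlinks=true]{hyperref}

\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\bA}{\bm{A}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bE}{\bm{E}}
\newcommand{\bF}{\bm{F}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\bR}{\bm{R}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bDelta}{\bm{\Delta}}
\newcommand{\bPi}{\bm{\Pi}}
\newcommand{\bSigma}{\bm{\Sigma}}
\newcommand{\hM}{\widehat{\bm{M}}}
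\newcommand{\hQ}{\widehat{\bm{Q}}}
\newcommand{\hU}{\widehat{\bm{U}}}
\newcommand{\hPi}{\widehat{\bm{\Pi}}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\Tr}{\mathrm{Trace}}
\newcommand{\ravg}{r_{\mathrm{avg}}}
\newcommand{\smin}{\sigma_{\min}}

\title{A short proof of the AJIVE error bound:\\ one perturbation lemma, used twice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Angle-based Joint and Individual Variation Explained (AJIVE) estimates the subspace common to several noisy low-rank matrices in two spectral stages. Yang and Ma (2025) bounded its error in terms of the signal-to-noise ratio, the number of matrices, and the misalignment of the unique subspaces. Their proof and its later refinement by Li and Lyu both rely on series expansions of spectral projectors.

We give a short and elementary proof of the full theorem of Yang and Ma. Each stage of AJIVE estimates a null space, and a single matrix identity linearizes both stages. The linear term is exactly Gaussian after conditioning, so a covering argument completes the proof. The resulting bound is also somewhat stronger than the original: it does not involve the condition number, and it has fewer hypotheses and smaller logarithmic factors.
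\end{abstract}

\section{Introduction}

When several datasets describe the same $n$ units, one often wants to know which variation is common to all of them. The JIVE model of Lock et al.~\cite{LHMN13} poses this question for $K$ data matrices
\begin{equation}\label{eq:model}
\bA_k=\underbrace{\bU^\star\bV_k^{\star\top}+\bU_k^\star\bW_k^{\star\top}}_{\eqqcolon\bA_k^\star}+\bE_k\in\mathbb{R}^{n\times d_k},\qquad 1\le k\le K.
\end{equation}
The columns of $\bU^\star$ span the shared subspace, those of $\bU_k^\star$ span a subspace unique to the $k$-th matrix, and $\bE_k$ is noise. AJIVE~\cite{FJHM18} first estimates the column space of each $\bA_k^\star$, and then looks for the directions that nearly belong to all of these estimates.

The main theorem of Yang and Ma~\cite[Theorem~1]{YM25} shows that the first-order error of AJIVE decays like $K^{-1/2}$, and it gives the dependence of this error on the misalignment $\theta$ of the unique subspaces. Two difficulties account for the length of their proof.
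\begin{itemize}
\item {\bf A small eigengap.} The second stage has eigengap $\theta$. To expand it in a series, one must first show that the average of the first-stage errors is smaller than $\theta$. This takes a separate concentration argument and an extra hypothesis.
\item {\bf A non-Gaussian leading term.} The leading term has one part linear in $\bE_k$ and another part quadratic in $\bE_k$. Each part is truncated and has its matrix variances computed.
\end{itemize}
Altogether, the proof uses Xia's expansion~\cite{Xia21} twice, a truncated matrix Bernstein inequality five times, and fourth-moment formulas for Gaussian matrices.

\paragraph{Our contributions.}
We prove the theorem at full strength without any of these tools. The proof rests on three observations.
\begin{itemize}
\item One lemma for both stages: a null space can be linearized by a two-line identity, and the remainder is quadratic for perturbations of any size (Lemma~\ref{lem:null}).
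\item A larger gap: the shared subspace is the null space of the matrix obtained by stacking the projectors onto $\col(\bA_k^\star)^\perp$. This matrix has singular value gap $\sqrt\theta$. The largest first-stage error then suffices to bound the remainder, and no concentration over $k$ is needed for it.
\item A Gaussian leading term: in the first stage we compare the Gram matrix with its own compression to $\col(\bA_k^\star)$, rather than with its mean. The linear and quadratic parts then form one term, which is Gaussian given the noise inside $\col(\bA_k^\star)$. This choice also removes the condition number.
\end{itemize}
The only results we quote in the proof are four textbook facts, stated at the start of Appendix~\ref{sec:proof}.

\subsection{Related work}

\paragraph{Theory for AJIVE.}
The closest work is~\cite{YM25}. We keep its plan of linearizing both stages, a plan whose first half appears earlier in distributed PCA~\cite{FWWZ19}. We also use two of its observations, both proved again here: the trace bound in~\eqref{eq:H} and the variance cancellation in~\eqref{eq:cov}.

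The only other proof of such a bound that we know is due to Li and Lyu~\cite{LL25}, and it too is built on Xia's formula. They allow weights and unequal noise levels, remove the term of order $1/(K\theta^2)$, and reduce the logarithmic factor to $\sqrt{\log n}$. They also show that the second-order term shrinks when the shared and unique loadings are nearly orthogonal. For $K=2$, Song, Yang, and Ma~\cite{SYM26} construct a different, bias-corrected estimator. Its guarantee has a smaller second-order term than that of AJIVE and is free of the condition number.

\paragraph{Perturbation of a single matrix.}
The first inequality in Lemma~\ref{lem:null} is a form of Wedin's $\sin\Theta$ theorem~\cite{Wed72}. The linear term in the second inequality is classical, and the algebra behind it comes from the perturbation theory of pseudoinverses~\cite{Wed73,GP73}; see~\cite{VCR20} for related expansions. The single-matrix rate $\varepsilon$ defined in~\eqref{eq:eps} is due to Cai and Zhang~\cite{CZ18}, who likewise work with the observed matrix restricted to the true signal space. Lemma~\ref{lem:single} rederives this rate. Lemma~\ref{lem:gauss} is a standard combination of a chi-square tail bound (cf.~\cite{LM00}) with a net.

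\paragraph{Notation.}
We write $\|\cdot\|$ for the spectral or Euclidean norm, $\bM^{+}$ for the Moore--Penrose pseudoinverse, and $\preceq$ for the semidefinite order. Singular values $\sigma_j(\cdot)$ and eigenvalues $\lambda_j(\cdot)$ are listed in decreasing order, and $\sigma_j(\bM)=0$ for $j>\mathrm{rank}(\bM)$. All projectors are orthogonal. We set $a\wedge b=\min\{a,b\}$, and $a\lesssim b$ means $a\le Cb$ for a universal constant $C$.

\section{Background}\label{sec:background}

We recall the setting of~\cite{YM25}, which is in force throughout.

\subsection{Observation model}

In~\eqref{eq:model}, the signals are deterministic, $\bU^\star\in\mathbb{R}^{n\times r}$ with $r\ge1$, and $\bU_k^\star\in\mathbb{R}^{n\times r_k}$. Each matrix $[\bU^\star,\bU_k^\star]$ has orthonormal columns, and $\mathrm{rank}(\bA_k^\star)=r+r_k$. All entries of $\bE_1,\dots,\bE_K$ are independent $\mathcal{N}(0,\sigma^2)$ variables. Put
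\[
d\coloneqq\max_k d_k,\qquad N\coloneqq\max\{n,d\},\qquad \ravg\coloneqq\frac1K\sum_{k=1}^K r_k,
\]
and let $\smin\coloneqq\min_k\sigma_{r+r_k}(\bA_k^\star)$ and $\kappa\coloneqq\max_k\|\bA_k^\star\|/\smin$.

\subsection{The shared subspace as a null space}

The unique subspaces are assumed to be $\theta$-misaligned~\cite{SK24,YM25} for some $\theta\in(0,1]$, that is,
\[
\Big\|\frac1K\sum_{k=1}^K\bU_k^\star\bU_k^{\star\top}\Big\|\le1-\theta .
\]
By the rank assumption, $\bP_k\coloneqq\bU^\star\bU^{\star\top}+\bU_k^\star\bU_k^{\star\top}$ is the projector onto $\col(\bA_k^\star)$. Define
\[
\bQ_k\coloneqq\bI-\bP_k,\qquad
\bH\coloneqq\frac1K\sum_{k=1}^K\bQ_k=\bI-\bU^\star\bU^{\star\top}-\frac1K\sum_{k=1}^K\bU_k^\star\bU_k^{\star\top}.
\]
The matrix $\bH$ vanishes on $\col(\bU^\star)$. Its other eigenvalues $\mu_1,\dots,\mu_{n-r}$ lie in $[\theta,1]$, and taking traces gives $\sum_i(1-\mu_i)=\ravg$. Since $1/\mu_i=1+(1-\mu_i)/\mu_i$, we obtain
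\begin{equation}\label{eq:H}
\ker(\bH)=\col(\bU^\star),\qquad\|\bH^+\|\le\frac1\theta,\qquad\Tr(\bH^+)\le n+\frac{\ravg}{\theta}.
\end{equation}

\subsection{The AJIVE estimator}

Algorithm~\ref{alg:ajive} is the part of AJIVE that estimates the shared subspace. Ties may be broken arbitrarily. We write $\hQ_k\coloneqq\bI-\widetilde{\bU}_k\widetilde{\bU}_k^\top$ for the first-stage estimate of $\bQ_k$.

\begin{algorithm}[H]
\caption{AJIVE~\cite{FJHM18}\label{alg:ajive}}
Input: the matrices $\bA_1,\dots,\bA_K$ and the ranks $r,r_1,\dots,r_K$.
\begin{enumerate}
\item For each $k$, collect the $r+r_k$ leading left singular vectors of $\bA_k$ in $\widetilde{\bU}_k$.
\item Return the matrix $\hU$ of the $r$ leading orthonormal eigenvectors of $\sum_{k}\widetilde{\bU}_k\widetilde{\bU}_k^\top$.
\end{enumerate}
\end{algorithm}

\section{Performance guarantees of AJIVE}

The following is the theorem to be proved.

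\begin{theorem}[Yang and Ma~{\cite[Theorem~1]{YM25}}]\label{thm:YM}
There are universal constants $C_1,C_2,c_1,c_2>0$ with the following property. If $n\ge C_1\log N$ and
\begin{subequations}\label{eq:snr}
\begin{align}
\frac{\kappa\sigma\sqrt n}{\smin}+\frac{\sigma^2\sqrt{nd}}{\smin^2}&\le c_1\sqrt\theta,\label{eq:snr-a}\\
\Big(\frac{\sigma\sqrt n}{\smin}+\frac{\sigma^2\sqrt{nd}}{\smin^2}\Big)\Big(\sqrt{\frac{\log N}{K}}+\frac{\log N}{K}\Big)&\le c_2\theta,\label{eq:snr-b}
\end{align}
\end{subequations}
then, outside an event of probability $O(KN^{-10})$,
\begin{align*}
\big\|\hU\hU^\top-\bU^\star\bU^{\star\top}\big\|\le C_2\log^{5/2}N\Bigg[&\frac{\sigma}{\smin}\sqrt{\frac nK+\frac{r+\ravg}{K\theta}+\Big(\frac{r\,\ravg}{K\theta}\wedge\frac{r}{K^2\theta^2}\Big)}\\
&+\frac{\sigma^2}{\smin^2}\cdot\frac{\kappa^2(\sqrt{nd}+n)}{\theta(1\wedge K\theta)}\Bigg].
\end{align*}
\end{theorem}

Our argument leads directly to a cleaner statement, in terms of the single-matrix rate
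\begin{equation}\label{eq:eps}
\varepsilon\coloneqq\frac{\sigma\sqrt n}{\smin}+\frac{\sigma^2\sqrt{nd}}{\smin^2}.
\end{equation}

\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that, for every $t\ge0$, with probability at least $1-4Ke^{-n}-e^{-t}$,
\begin{equation}\label{eq:main}
\big\|\hU\hU^\top-\bU^\star\bU^{\star\top}\big\|\le C\Bigg[\varepsilon\sqrt{\frac1K+\frac{r+\ravg+t}{nK\theta}}+\frac{\varepsilon^2}{\theta}\Bigg].
\end{equation}
\end{theorem}

Theorem~\ref{thm:main} is proved in Appendix~\ref{sec:proof}. Taking $t=10\log N$ gives Theorem~\ref{thm:YM}, as well as its more detailed version~\cite[Theorem~4]{YM25}. This substitution is carried out in Appendix~\ref{sec:deduce}.

\paragraph{Where the two terms come from.}
The proof shows that, up to $O(\varepsilon^2/\theta)$, the error is the norm of
\[
\bZ=\frac1K\sum_{k=1}^K\bH^+\bQ_k\bE_k\bB_k\bU^\star,
\]
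where $\bB_k$ depends only on $\bP_k\bE_k$. Since $\bQ_k\bE_k$ is independent of $\bP_k\bE_k$, the matrix $\bZ$ is conditionally Gaussian. The covariance of $\bZ\bv$, for a unit vector $\bv$, is at most a multiple of $\varepsilon^2\bH^+/(nK)$. Together with~\eqref{eq:H}, this gives the first term of~\eqref{eq:main}.

\paragraph{Comparison with earlier bounds.}
Theorem~\ref{thm:main} does not involve $\kappa$, and for $t\le n$ its bound is small as soon as $\varepsilon\ll\sqrt\theta$. Both \cite[Theorem~1]{YM25} and \cite[Theorem~1]{LL25} impose a condition involving $\kappa$, and both require $\varepsilon\lesssim\sqrt K\theta$ in addition. On the other hand, the second-order term in~\cite{LL25} is smaller than ours when $K$ is large and the loadings are nearly orthogonal. We do not claim that refinement.

\begin{remark}
For bounded $K$ and $d\asymp n$, a two-hypothesis example in~\cite[Section~3]{YM25} is offered as evidence that $\varepsilon\lesssim\theta$ is necessary. It does not conflict with Theorem~\ref{thm:main}. In the notation of that example, the argument examines only the block $(\bI-\bm u\bm u^\top)\bA_2(\bI-\bm u\bm u^\top)$, whose mean differs by order $\theta$ between the hypotheses. The mean of the omitted block $(\bI-\bm u\bm u^\top)\bA_2\bm u$ differs by order $\sqrt\theta$.
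\end{remark}

\section{Discussion}

Once both stages of AJIVE are read as null space problems, its analysis reduces to one deterministic lemma and one Gaussian computation. The treatment of the second stage, inequality~\eqref{eq:stage2}, holds for arbitrary first-stage subspace estimates. The treatment of the first stage uses the independence of $\bP_k\bE_k$ and $\bQ_k\bE_k$, so non-Gaussian noise would need a further idea. It would also be interesting to obtain the loading-dependent bound of~\cite{LL25} by a similarly short argument.

\begin{thebibliography}{FWWZ19}

\bibitem[CCFM21]{CCFM21}
Yuxin Chen, Yuejie Chi, Jianqing Fan, and Cong Ma.
Spectral methods for data science: A statistical perspective.
{\em Foundations and Trends in Machine Learning}, 14(5):566--806, 2021.

\bibitem[CZ18]{CZ18}
T.~Tony Cai and Anru Zhang.
Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics.
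{\em Ann. Statist.}, 46(1):60--89, 2018.

\bibitem[FJHM18]{FJHM18}
Qing Feng, Meilei Jiang, Jan Hannig, and J.~S. Marron.
Angle-based joint and individual variation explained.
{\em J. Multivariate Anal.}, 166:241--265, 2018.

\bibitem[FWWZ19]{FWWZ19}
Jianqing Fan, Dong Wang, Kaizheng Wang, and Ziwei Zhu.
Distributed estimation of principal eigenspaces.
{\em Ann. Statist.}, 47(6):3009--3031, 2019.

\bibitem[GP73]{GP73}
Gene~H. Golub and Victor Pereyra.
The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate.
{\em SIAM J. Numer. Anal.}, 10(2):413--432, 1973.

\bibitem[LHMN13]{LHMN13}
Eric~F. Lock, Katherine~A. Hoadley, J.~S. Marron, and Andrew~B. Nobel.
Joint and individual variation explained (JIVE) for integrated analysis of multiple data types.
{\em Ann. Appl. Stat.}, 7(1):523--542, 2013.

\bibitem[LL25]{LL25}
Jingyang Li and Zhongyuan Lyu.
Spectral joint subspace estimation for heterogeneous multi-view data: Geometry and reweighting.
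arXiv:2512.02866, 2025. Version of August 2026.

\bibitem[LM00]{LM00}
B\'eatrice Laurent and Pascal Massart.
Adaptive estimation of a quadratic functional by model selection.
{\em Ann. Statist.}, 28(5):1302--1338, 2000.

\bibitem[SK24]{SK24}
Naichen Shi and Raed Al~Kontar.
Personalized PCA: Decoupling shared and unique features.
{\em J. Mach. Learn. Res.}, 25:1--82, 2024.

\bibitem[SYM26]{SYM26}
Xianwen Song, Yuepeng Yang, and Cong Ma.
Bias-corrected subspace intersection: Minimax-optimal shared subspace estimation in multi-view data.
arXiv:2609.05617, 2026.

\bibitem[VCR20]{VCR20}
Trung Vu, Evgenia Chunikhina, and Raviv Raich.
Perturbation expansions and error bounds for the truncated singular value decomposition.
arXiv:2009.07542, 2020.

\bibitem[Ver18]{Ver18}
Roman Vershynin.
{\em High-Dimensional Probability: An Introduction with Applications in Data Science}.
Cambridge University Press, 2018.

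\bibitem[Wed72]{Wed72}
Per-{\AA}ke Wedin.
Perturbation bounds in connection with singular value decomposition.
{\em BIT}, 12:99--111, 1972.

\bibitem[Wed73]{Wed73}
Per-{\AA}ke Wedin.
Perturbation theory for pseudo-inverses.
{\em BIT}, 13:217--232, 1973.

\bibitem[Xia21]{Xia21}
Dong Xia.
Normal approximation and confidence region of singular subspaces.
{\em Electron. J. Stat.}, 15(2):3798--3851, 2021.

\bibitem[YM25]{YM25}
Yuepeng Yang and Cong Ma.
Estimating shared subspace with AJIVE: the power and limitation of multiple data matrices.
arXiv:2501.09336, 2025.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We quote four standard facts.
\begin{enumerate}
\item[(F1)] Weyl's inequality: $|\sigma_j(\bm X)-\sigma_j(\bm Y)|\le\|\bm X-\bm Y\|$, and the same holds for the eigenvalues of symmetric matrices \cite[Chapter~2]{CCFM21}.
\item[(F2)] Projectors $\bPi,\hPi$ of equal rank satisfy $\|\hPi-\bPi\|=\|(\bI-\bPi)\hPi\|\le1$ \cite[Lemma~2.5]{CCFM21}.
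\item[(F3)] The unit sphere of $\mathbb{R}^m$ has a subset $\mathcal{S}$ of at most $5^m$ points such that $\|\bm X\|\le2\max_{\bv\in\mathcal{S}}\|\bm X\bv\|$ for every matrix $\bm X$ with $m$ columns \cite[Corollary~4.2.13 and Lemma~4.4.1]{Ver18}.
\item[(F4)] If $\bm\Gamma\in\mathbb{R}^{n\times m}$ has independent $\mathcal{N}(0,1)$ entries, then $\|\bm\Gamma\bm\Gamma^\top-m\bI\|\lesssim\sqrt{nm}+n$ with probability at least $1-2e^{-n}$ \cite[Theorem~4.6.1, equation~(4.22)]{Ver18}.
\end{enumerate}

Rescale the data so that $\smin=1$, and hence $\varepsilon=\sigma\sqrt n\,(1+\sigma\sqrt d)$. We may assume $\varepsilon\le c$ for a small universal constant $c\in(0,1)$. Otherwise~\eqref{eq:main} holds with $C=c^{-2}$, because its left side is at most $1$.

Let $\mathcal{F}$ be the $\sigma$-field generated by $\bP_1\bE_1,\dots,\bP_K\bE_K$. The $2K$ matrices $\bP_k\bE_k$ and $\bQ_k\bE_k$ are jointly Gaussian and mutually uncorrelated, so they are independent. Hence, for any $\mathcal{F}$-measurable vectors $\bm x_k\in\mathbb{R}^{d_k}$,
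\begin{equation}\label{eq:cond}
\text{given }\mathcal{F},\text{ the vectors }\bQ_k\bE_k\bm x_k\text{ are independent with laws }\mathcal{N}\big(\bm0,\sigma^2\|\bm x_k\|^2\bQ_k\big).
\end{equation}

We state three lemmas, which are proved in Sections~\ref{sec:null}--\ref{sec:single}. The first linearizes a null space.

\begin{lemma}\label{lem:null}
Let $\bM$ and $\hM=\bM+\bDelta$ be matrices with $n$ columns, and let $s=\mathrm{rank}(\bM)$. Let $\bPi$ be the projector onto $\ker(\bM)$, and let $\hPi$ be the projector onto the span of the last $n-s$ right singular vectors of $\hM$. Put
\[
\rho\coloneqq\max\big\{\|\bM^+\bDelta\|,\ \|\bDelta\bM^+\|,\ \|\bM^+\|\,\sigma_{s+1}(\hM)\big\}.
\]
Then
\[
\|\hPi-\bPi\|\le2\rho\qquad\text{and}\qquad\big\|(\bI-\bPi)\hPi+\bM^+\hM\bPi\big\|\le4\rho^2.
\]
Moreover, $\rho\le\|\bM^+\|\,\|\bDelta\|$.
\end{lemma}

The second bounds the norm of a Gaussian matrix.

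\begin{lemma}\label{lem:gauss}
Let $\bm X$ be a random matrix with $m$ columns. Suppose that, for every unit vector $\bv$, the vector $\bm X\bv$ is centered Gaussian with covariance $\preceq\bSigma$. Then for every $t\ge0$, with probability at least $1-e^{-t}$,
\[
\|\bm X\|^2\le32\big(\Tr(\bSigma)+(m+t)\|\bSigma\|\big).
\]
\end{lemma}

The third is the result of applying Lemma~\ref{lem:null} to the first stage of AJIVE.

\begin{lemma}\label{lem:single}
Suppose that $\smin=1$ and $\varepsilon\le c$. For each $k$ there is an $\mathcal{F}$-measurable matrix $\bB_k\in\mathbb{R}^{d_k\times n}$ such that, with probability at least $1-4e^{-n}$,
\begin{equation}\label{eq:single}
\sigma\sqrt n\,\|\bB_k\|\le2\varepsilon,\qquad\|\hQ_k-\bQ_k\|\lesssim\varepsilon,\qquad\big\|\hQ_k\bP_k+\bQ_k\bE_k\bB_k\big\|\lesssim\varepsilon^2.
\end{equation}
\end{lemma}

We now derive the theorem from these lemmas.

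\paragraph{Linearizing the second stage.}
Consider the $nK\times n$ matrices
\[
\bM\coloneqq\frac1{\sqrt K}\begin{bmatrix}\bQ_1\\ \vdots\\ \bQ_K\end{bmatrix},\qquad
\hM\coloneqq\frac1{\sqrt K}\begin{bmatrix}\hQ_1\\ \vdots\\ \hQ_K\end{bmatrix}.
\]
Then $\bM^\top\bM=\bH$ and $\hM^\top\hM=\bI-K^{-1}\sum_k\widetilde{\bU}_k\widetilde{\bU}_k^\top$. The projectors in Lemma~\ref{lem:null} are therefore $\bPi=\bU^\star\bU^{\star\top}$ and $\hPi=\hU\hU^\top$. We also have $\bM^+=\bH^+\bM^\top$, $\|\bM^+\|^2=\|\bH^+\|\le1/\theta$, and $\|\hM-\bM\|\le\max_k\|\hQ_k-\bQ_k\|$. So (F2) and Lemma~\ref{lem:null} give
\begin{equation}\label{eq:stage2}
\big\|\hU\hU^\top-\bU^\star\bU^{\star\top}\big\|\le\Big\|\frac1K\sum_{k=1}^K\bH^+\bQ_k\hQ_k\bU^\star\Big\|+\frac4\theta\max_k\|\hQ_k-\bQ_k\|^2.
\end{equation}
Let $\mathcal{E}$ be the event that~\eqref{eq:single} holds for all $k$, so that $\mathbb{P}(\mathcal{E})\ge1-4Ke^{-n}$. Since $\bP_k\bU^\star=\bU^\star$, on $\mathcal{E}$ we have
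\[
\big\|\bQ_k\hQ_k\bU^\star+\bQ_k\bE_k\bB_k\bU^\star\big\|=\big\|\bQ_k(\hQ_k\bP_k+\bQ_k\bE_k\bB_k)\bU^\star\big\|\lesssim\varepsilon^2.
\]
Inserting this in~\eqref{eq:stage2} and using $\|\bH^+\|\le1/\theta$, we find that on $\mathcal{E}$,
\begin{equation}\label{eq:reduce}
\big\|\hU\hU^\top-\bU^\star\bU^{\star\top}\big\|\lesssim\|\bZ\|+\frac{\varepsilon^2}{\theta},\qquad\text{where}\quad\bZ\coloneqq\frac1K\sum_{k=1}^K\bH^+\bQ_k\bE_k\bB_k\bU^\star.
\end{equation}

\paragraph{Bounding the linear term.}
Condition on $\mathcal{F}$ only, and not on $\mathcal{E}$. Then $b\coloneqq\max_k\|\bB_k\|$ is fixed. By~\eqref{eq:cond}, for every unit vector $\bv\in\mathbb{R}^r$, the vector $\bZ\bv$ is centered Gaussian with covariance
\begin{equation}\label{eq:cov}
\frac{\sigma^2}{K^2}\sum_{k=1}^K\|\bB_k\bU^\star\bv\|^2\,\bH^+\bQ_k\bH^+\ \preceq\ \frac{\sigma^2b^2}{K}\bH^+\bH\bH^+=\frac{\sigma^2b^2}{K}\bH^+.
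\end{equation}
Lemma~\ref{lem:gauss} and~\eqref{eq:H} show that
\begin{equation}\label{eq:Z}
\|\bZ\|^2\le\frac{32\sigma^2b^2}{K}\Big(n+\frac{\ravg+r+t}{\theta}\Big)
\end{equation}
with probability at least $1-e^{-t}$, conditionally on $\mathcal{F}$ and hence also unconditionally. On $\mathcal{E}$ we have $\sigma^2b^2\le4\varepsilon^2/n$. Thus~\eqref{eq:reduce}, \eqref{eq:Z}, and a union bound give~\eqref{eq:main}.\qed

\subsection{Proof of Lemma~\ref{lem:null}}\label{sec:null}

Let $\eta\coloneqq\sigma_{s+1}(\hM)$. By (F1) we have $\eta\le\|\bDelta\|$, which gives $\rho\le\|\bM^+\|\,\|\bDelta\|$. By the choice of $\hPi$, we have $\|\hM\hPi\|=\eta$ and $\|\hM^\top\hM\hPi\|=\eta^2$. Since $\bI-\bPi=\bM^+\bM$,
\[
(\bI-\bPi)\hPi=\bM^+\hM\hPi-\bM^+\bDelta\hPi.
\]
Each term on the right has norm at most $\rho$, so $\|\hPi-\bPi\|\le2\rho$ by (F2). Now add $\bM^+\hM\bPi=\bM^+\bDelta\bPi$ to both sides, and in the first term on the right substitute $\bM^+=\bM^+(\bM\bM^+)^\top=\bM^+(\hM\bM^+-\bDelta\bM^+)^\top$. This yields
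\[
(\bI-\bPi)\hPi+\bM^+\hM\bPi=\bM^+(\bM^+)^\top\hM^\top\hM\hPi-\bM^+(\bDelta\bM^+)^\top\hM\hPi-\bM^+\bDelta(\hPi-\bPi).
\]
The three terms on the right have norms at most $\rho^2$, $\rho^2$, and $2\rho^2$.\qed

\subsection{Proof of Lemma~\ref{lem:gauss}}\label{sec:gauss}

The case $\bSigma=\bm0$ is trivial, so rescale to $\|\bSigma\|=1$. Fix a unit vector $\bv$, and let $\nu_i\in[0,1]$ be the eigenvalues of the covariance of $\bm X\bv$. Since $1-x/2\ge e^{-x}$ on $[0,1]$,
\[
\mathbb{E}\,e^{\|\bm X\bv\|^2/4}=\prod_i(1-\nu_i/2)^{-1/2}\le e^{\Tr(\bSigma)/2}.
\]
By Markov's inequality, $\|\bm X\bv\|^2\le2\,\Tr(\bSigma)+4(2m+t)$ except with probability $e^{-2m-t}\le5^{-m}e^{-t}$. A union bound over the set $\mathcal{S}$ in (F3) finishes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:single}}\label{sec:single}

We drop the subscript $k$ from matrices, and put $s\coloneqq r+r_k\le n$ and $m\coloneqq d_k-s\le d$. Let $[\bV,\bV_\perp]$ be a $d_k\times d_k$ orthogonal matrix whose first $s$ columns $\bV$ span the row space of $\bA^\star$. Define
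\[
\bG\coloneqq\bA\bA^\top-m\sigma^2\bI,\qquad\bM\coloneqq\bP\bG\bP,\qquad\bB\coloneqq\bA^\top\bM^+.
\]
Note that $\bM^+=\bP\bM^+\bP$. Both $\bM=(\bP\bA)(\bP\bA)^\top-m\sigma^2\bP$ and $\bB=(\bP\bA)^\top\bM^+$ are functions of $\bP\bA=\bA^\star+\bP\bE$, so $\bB$ is $\mathcal{F}$-measurable. Since $\bA^\star\bV_\perp=\bm0$, we can also write
\[
\bG=\bF\bF^\top+\bR,\qquad\text{where}\quad\bF\coloneqq\bA^\star\bV+\bE\bV,\quad\bR\coloneqq(\bE\bV_\perp)(\bE\bV_\perp)^\top-m\sigma^2\bI.
\]
With probability at least $1-4e^{-n}$,
\begin{equation}\label{eq:event}
\|\bE\bV\|\lesssim\sigma\sqrt n\le\varepsilon,\qquad
\|\bQ\bE\bB\|\lesssim\sigma\sqrt n\,\|\bB\|,\qquad
\|\bR\|\lesssim\sigma^2(\sqrt{nd}+n)\le\varepsilon.
\end{equation}
The first bound is Lemma~\ref{lem:gauss} with $\bSigma=\sigma^2\bI_n$ and $t=n$. The second is the same lemma with $\bSigma=\sigma^2\|\bB\|^2\bI_n$ and $t=n$, applied given $\mathcal{F}$ by means of~\eqref{eq:cond}. The third is (F4) together with $\sigma\sqrt n\le1$. The rest of the proof is deterministic and takes place on the event~\eqref{eq:event}.

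\paragraph{The spectra of $\bG$ and $\bM$.}
Both $\bF$ and $\bP\bF$ lie within $\|\bE\bV\|$ of $\bA^\star\bV$, and $\sigma_s(\bA^\star\bV)\ge1$. Apply (F1) to $\bG=\bF\bF^\top+\bR$ and to $\bM=(\bP\bF)(\bP\bF)^\top+\bP\bR\bP$, recalling that $\bF$ has only $s$ columns. For $c$ small enough,
\[
\lambda_s(\bG)\wedge\lambda_s(\bM)\ge(1-\|\bE\bV\|)^2-\|\bR\|\ge\tfrac12,\qquad|\lambda_j(\bG)|\le\|\bR\|<\tfrac12\quad\text{for }j>s.
\]
As $\bM$ vanishes on the $(n-s)$-dimensional space $\col(\bQ)$, it follows that $\ker(\bM)=\col(\bQ)$ and $\|\bM^+\|\le2$. It also follows that $\sigma_{s+1}(\bG)\le\|\bR\|$ and that $\hQ$ is the projector onto the span of the last $n-s$ singular vectors of $\bG$.

\paragraph{Applying Lemma~\ref{lem:null}.}
We have
\[
\bB^\top\bB=\bM^+(\bG+m\sigma^2\bI)\bM^+=\bM^++m\sigma^2(\bM^+)^2.
\]
Hence $\|\bB\|\le2(1+\sigma\sqrt d)$, which is the first claim in~\eqref{eq:single}. Next take $\hM=\bG$ and $\bDelta=\bG-\bP\bG\bP$ in Lemma~\ref{lem:null}, so that $\bPi=\bQ$ and $\hPi=\hQ$. Because $\bQ\bM^+=\bm0$ and $\bQ\bA=\bQ\bE$,
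\[
(\bM^+\bDelta)^\top=\bDelta\bM^+=\bQ\bG\bM^+=\bQ\bA\bA^\top\bM^+=\bQ\bE\bB.
\]
Therefore $\rho\le\max\{\|\bQ\bE\bB\|,2\|\bR\|\}\lesssim\varepsilon$ by~\eqref{eq:event} and the first claim. Lemma~\ref{lem:null} now gives $\|\hQ-\bQ\|\lesssim\varepsilon$ and $\|\bP\hQ+\bM^+\bG\bQ\|\lesssim\varepsilon^2$. The transpose of the last matrix is $\hQ\bP+\bQ\bE\bB$, so all of~\eqref{eq:single} is proved.\qed

\section{Proof of Theorem~\ref{thm:YM}}\label{sec:deduce}

Take $C_1=10$ and $c_1=1$; condition~\eqref{eq:snr-b} will not be used. If $N=1$, then $n=r=1$ and the error is zero, so assume $N\ge2$. Apply Theorem~\ref{thm:main} with $t=10\log N$. Since $n\ge10\log N$, the failure probability is at most $(4K+1)N^{-10}$.

Write $a\coloneqq\sigma/\smin$, so that $\varepsilon=\sqrt n\,(a+a^2\sqrt d)$. As $r+\ravg+t\lesssim(r+\ravg)\log N$, inequality~\eqref{eq:main} gives
\begin{equation}\label{eq:expanded}
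\big\|\hU\hU^\top-\bU^\star\bU^{\star\top}\big\|\lesssim\big(a+a^2\sqrt d\big)\sqrt{\frac nK+\frac{r+\ravg}{K\theta}}\,\sqrt{\log N}+\frac{a^2n+a^4nd}{\theta}.
\end{equation}
Up to a constant, each term here is at most the corresponding term in the first three lines of the bound in~\cite[Theorem~4]{YM25}, so that theorem follows. Finally, $r+\ravg\le n$ and $\theta\le1$, while $a^2\sqrt{nd}\le1$ by~\eqref{eq:snr-a}. Hence
\[
a^2\sqrt d\,\sqrt{\frac nK+\frac{r+\ravg}{K\theta}}\le\frac{\sqrt2\,a^2\sqrt{nd}}{\theta}\qquad\text{and}\qquad a^4nd\le a^2\sqrt{nd},
\]
and~\eqref{eq:expanded} becomes
\[
\big\|\hU\hU^\top-\bU^\star\bU^{\star\top}\big\|\lesssim\sqrt{\log N}\,\Bigg[\frac{\sigma}{\smin}\sqrt{\frac nK+\frac{r+\ravg}{K\theta}}+\frac{\sigma^2}{\smin^2}\cdot\frac{\sqrt{nd}+n}{\theta}\Bigg].
\]
This implies the bound in Theorem~\ref{thm:YM}, because $\kappa\ge1$ and $1\wedge K\theta\le1$.\qed

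\end{document}
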